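# Planning in Square-Root-of-Horizon Time with Automatically Generated Options

Claude

*Autonomous unpublished manuscript*

## Abstract

Options and pessimistic value estimates can reduce the number of iterations of value iteration. We show that they also reduce its worst-case running time when the cost of finding and evaluating the options is included. Consider any discounted Markov Decision Process with $m$ nonzero transition probabilities and horizon $H=1/(1-\gamma)$. We solve it to high accuracy in time $m^{1+o(1)}\sqrt H$, where value iteration needs $\tilde O(mH)$. No reversibility, mixing or hierarchical structure is assumed. The main step is a repair theorem: for a smoothed Bellman equation, a pessimistic estimate can be corrected in time almost linear in the size of the model plus the total error of the estimate. The horizon enters only through logarithms. The repair algorithm creates options on nested regions of the state-space, and charges the cost of each option to the increase in value that it produces.

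## 1. Introduction

We study the time needed to plan in a finite Markov Decision Process (MDP) with a known model. One sweep of Value Iteration (VI) takes time linear in the size of the model, but moves information by only one timestep. A problem with horizon $H$ may therefore need about $H$ sweeps. Linear programming avoids this dependence, at a cost that is more than quadratic in the number of states.

Options (Sutton, Precup, & Singh, 1999) move information over many timesteps in one backup. The work of Mann, Mannor, and Precup (2015) found that options accelerate convergence when the iterates are pessimistic, even if the options are suboptimal and available in only part of the state-space. That analysis counts iterations and assumes that suitable options are supplied. It leaves open how to produce good options for planning, and whether the savings survive once all costs are counted.

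### 1.1 Motivation

The difficulty is that an option can cost more than it saves. An option that runs over the whole state-space needs a large linear solve, and may improve only one state. A short option is cheap, but exceedingly many may be needed. Choosing the best set of options in advance is NP-hard, and the approximation algorithms of Jinnai, Abel, Hershkowitz, Littman, and Konidaris (2019) cost more than solving the MDP.

We instead choose options during planning. Pessimistic estimates only increase, so their total increase is bounded by their initial error. We give a rule that evaluates a large option only when its cost can be charged to this increase. We then arrange for the initial error to be small.

### 1.2 Contributions

- We solve every discounted MDP in time $m^{1+o(1)}\sqrt H$ (Theorem 1). More generally, $H$ can be replaced by the number of decisions that a policy makes. Planning with given options of duration $d_{\min}$ then scales as $\sqrt{1+H/d_{\min}}$ (Corollary 2).
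- We show that the cost of repairing a pessimistic estimate is governed by its $L_1$ error rather than by the horizon (Theorem 2).
- We give an incremental planner that maintains approximate values on a growing region (Theorem 3). It generates the options behind both results.

Section 2 fixes notation. Section 3 presents the planning algorithm, and Section 4 explains how options are generated. Section 5 compares the results with earlier work. All proofs are in the appendices.

## 2. Background

An MDP has a finite state set $X$, finite action sets, rewards $r(x,a)\in[0,1]$ and a discount factor $\gamma$. Its $m$ nonzero transition probabilities are given explicitly. We write $H=1/(1-\gamma)$ and denote the optimal value function by $V^*$. A policy $\pi$ is $\varepsilon$-optimal if $V^\pi\ge V^*-\varepsilon$ at every state.

**Definition 1.** *A* **decision horizon** *is a known number $H_{\rm dec}\in[1,H]$ that bounds, for every policy and start state, the expected discounted number of visits to states with more than one action.*

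The choice $H_{\rm dec}=H$ is always valid.

We work with a **normalized model**, to which every MDP is reduced in Appendix B.2. It has $n$ states. Each state has one or two actions, at most two successors and at most two predecessors, and is not its own successor. Discounting is absorbed into the transition kernels $P_a$, whose row sums are at most $1-1/h$. The missing probability leads to a terminal state at which all functions vanish, so Jensen's inequality applies to $P_a$.

Operations on functions are pointwise, logarithms are natural, and

$$\varphi(t)=e^t-1 .$$

We count arithmetic operations on reals, including $\exp$ and $\log$. We use one external algorithm.

**Fact 1.** (Cohen et al., 2016, 2018; see also Ahmadinejad et al., 2019) *Let $Q$ be a nonnegative $k\times k$ matrix with $O(k)$ nonzero entries and row sums at most $1-1/h$. For $\xi\in(0,1)$, the vectors $(I-Q)^{-1}y$ and $(I-Q^\top)^{-1}y$ can be computed to max-norm error $\xi\|y\|_\infty$ in expected time $k\log^{O(1)}(3kh/\xi)$.*

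The cited solvers succeed with high probability. An answer can be checked through its residual, so we may repeat a solve until it is correct.

### 2.1 Soft Backups and Pessimism

For a temperature $\tau>0$, the soft Bellman operator is

$$(\mathcal T_\tau V)(x)=\tau\log\Big(\frac1{|A_x|}\sum_{a\in A_x}e^{(r(x,a)+P_aV(x))/\tau}\Big).$$

Let $V_\tau$ be its fixed point. If $V\le\mathcal T_\tau V$, then the error $(V_\tau-V)/\tau$ is the fixed point of $g\mapsto(\mathcal T_\tau(V+\tau g)-V)/\tau$. This operator has the following form.

**Definition 2.** *A* **task** *is an operator*

$$Fg(x)=b(x)+\log\sum_a\pi(a|x)\,e^{P_ag(x)},$$

*where $b\ge0$, $\pi$ is a randomized policy, and the $P_a$ are kernels of a normalized model. Its* **mean kernel** *is $P=\sum_a\pi(a|\cdot)P_a$.*

A task is a monotone max-norm contraction, and $Fg\ge b+Pg$ by Jensen's inequality. For a region $R\subseteq X$, the **solution on $R$** is the unique function $g_R$ that vanishes outside $R$ and satisfies $g_R=Fg_R$ on $R$.

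**Definition 3.** *A function $g\ge0$ is* **pessimistic on $R$** *if it vanishes outside $R$ and $g\le Fg$ on $R$.*

This is a checkable strengthening of the pessimism of Mann et al. (2015). Monotonicity gives the following properties.

1. If $g$ is pessimistic on $R$, then $g\le g_R$, and $g\le Fg$ at every state. In particular, $g_R$ increases with $R$.
2. If $s\ge0$ everywhere and $Fs\le s$ on $R$, then $g_R\le s$.
3. If $v$ is pessimistic on $R$, then $F^vg=F(v+g)-v$ is a task whose solution on $R$ is $g_R-v$. Its data are $b^v=Fv-v$ and $\pi^v(a|x)\propto\pi(a|x)e^{P_av(x)}$. We denote its mean kernel by $P^v$.

### 2.2 Options on Regions

A function $g$ that is pessimistic on $R$ defines an option: start in $R$, follow $\pi^g$, and terminate on leaving $R$. Evaluating this option means solving

$$d=b^g+P^gd\ \text{ on }R,\qquad d=0\ \text{ outside }R. \tag{1}$$

We call $g+d$ the **option backup** of $g$ on $R$, and $d\ge0$ its **increment**. Since $F^gd\ge b^g+P^gd$, the backup is again pessimistic on $R$. By Fact 1, its cost is nearly linear in $|R|$.

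## 3. Annealed Option Value Iteration

Algorithm 1 lowers the temperature in small steps. It predicts each new value function by extrapolating the previous two, and then repairs the prediction. The call $\mathrm{Repair}(\tau,V)$ requires $V\le\mathcal T_\tau V$ and returns $V_\tau$ to max-norm error $\xi$.

**Algorithm 1** Annealed Option Value Iteration

```
Require: normalized model, its decision horizon Θ, final temperature τ_min
K ← ⌈√Θ⌉;   ξ ← τ_min/(20h);   τ ← h;   V ← Repair(τ, 0)
while τ > τ_min do
    V[-1] ← V;   V[0] ← V
    for k = 1, ..., K do
        V[k] ← Repair( τ(1 − k/(2K)),  2V[k−1] − V[k−2] − 6hξ )
    end for
    V ← V[K];   τ ← τ/2
end while
return V
```

### 3.1 Analysis

**Theorem 1.** *Let $D\ge1$ be an integer, $\varepsilon\in(0,1)$ and $\Lambda=2+\log(mH/\varepsilon)$. For every MDP, a function within $\varepsilon$ of $V^*$ in max-norm and an $\varepsilon$-optimal deterministic stationary policy can be computed in expected time*

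$$m^{1+1/D}\,\sqrt{H_{\rm dec}}\;(2^D\Lambda)^{O(D)} .$$

The integer $D$ is the depth of the hierarchy of regions. For fixed $D$, the last factor is polylogarithmic. The theorem rests on the following bound for Repair.

**Theorem 2.** *(Cost of Repair) Let $F$ be a task on $n$ states, and let $M\ge\max\{1,\|g_X\|_\infty\}$ be known. Let $\xi\in(0,1)$ and $\lambda=2+\log(nhM/\xi)$. Then $g_X$ can be computed to max-norm error $\xi$ in expected time*

$$n^{1/D}(2^D\lambda)^{O(D)}\,\big(n+\|g_X\|_1\big).$$

Two observations turn this into a square root.

1. The operator $\mathcal T_\tau V$ is jointly convex in $(\tau,V)$, so linear extrapolation is always pessimistic.
2. The prediction errors are second differences, so they telescope. While the temperature is halved, they add up to at most $\Theta/K$ per state, in units of the temperature.

Halving the temperature therefore costs about $n(K+\Theta/K)$, which is smallest at $K\approx\sqrt\Theta$.

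#### 3.1.1 Primitive Actions

Taking $D=\lceil(\log 2m)^{1/3}\rceil$ gives the following.

**Corollary 1.** *If $\log(H/\varepsilon)\le\log^{O(1)}m$, then an $\varepsilon$-optimal policy can be computed in expected time $m^{1+o(1)}\sqrt H$.*

#### 3.1.2 Planning with Given Options

**Corollary 2.** *Let $\mathcal O$ be a set of Markov options, at least one of which is available in each state. Suppose that each always runs for at least $d_{\min}$ timesteps. Under the condition of Corollary 1, an option policy within $\varepsilon$ of the best option policy can be computed in expected time*

$$(m|\mathcal O|)^{1+o(1)}\sqrt{1+H/d_{\min}} .$$

The input consists of the primitive model and the definitions of the options. Their multi-step models, which may be dense, are never formed.

## 4. Generating Options via Tolls

Repair is built from a recursive planner that holds a growing region $R$ and an estimate $z$ of $g_R$. The planner works in epochs. During an epoch it freezes a base estimate, and delegates improvements to a smaller planner on a subregion $S$. When $S$ is full, it performs one option backup on all of $R$.

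The key decision is which states to admit to $S$. We assign each state a small toll, inversely proportional to a weighted count of visits to it. A state is admitted when the improvement available from it is large compared with the tolls on the way to that improvement. The tolls are low enough that rejecting states causes little error. They are also high enough that a full subregion guarantees a profitable backup.

Set $\Gamma=\lceil n^{1/D}\rceil$ and $L=1+\log n$. For $1\le\ell\le D$, set

$$\theta_\ell=\frac1{10\cdot4^{\ell-1}},\qquad \eta_\ell=\frac{\theta_\ell}{30\cdot4^{\ell-1}},\qquad \zeta_D=\frac1{4^Dh},\qquad \zeta_{\ell-1}=\frac{\theta_\ell\zeta_\ell}{8nhL},\qquad \xi_\ell=\frac{\eta_\ell\zeta_\ell}{512nL}.$$

**Definition 4.** *A* **level-$\ell$ planner** *for a task $F$ starts with $R=\emptyset$ and $z=0$. Inserting a state $x\notin R$ is* **legal** *if $|R|<\Gamma^\ell$ and $Fz(x)\ge\zeta_\ell$. After each insertion, the planner updates $z$ and reports the entries that changed.*

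A level-0 planner accepts a single state $x$ and sets $z=b(x)\mathbf 1_x$. This is exact because there are no self-loops. A planner at level $\ell\ge1$ uses three operations.

**Opening an epoch.** Set $R_0=R$ and $v=z$. Write $\hat F,\hat b,\hat P$ for $F^v,b^v,P^v$, and let $u=1-e^{-v}$. Define

$$Q(x,\cdot)=\frac{u(x)}{u(x)+\hat b(x)}\,\hat P(x,\cdot)\ \text{ for }x\in R_0,\qquad Q(x,\cdot)=0\ \text{ otherwise}.$$

With all vectors and matrices restricted to $R_0$, let $\mu$ solve

$$\mu^\top(I-Q)=(1/u)^\top. \tag{2}$$

Compute **tolls** $c$ satisfying $1/(2L\mu)\le c\le1/(L\mu)$ on $R_0$, and set $c=0$ elsewhere. Then create two empty planners of level $\ell-1$.

- The **value planner** has task $\hat F$. We denote its region by $S$, its estimate by $\tilde g$, and its exact solution on $S$ by $\hat g$.
- The **toll planner** has the one-action task $U\mapsto c+QU$. Its region will be $S_0=S\cap R_0$. We denote its estimate by $\tilde U$ and its exact solution on $S_0$ by $U$.

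During the epoch, $z=v+\tilde g$.

**Testing a state.** A state $x\in R_0\setminus S$ is **due** if

$$\hat F\tilde g(x)\ \ge\ \theta_\ell\,\big(c+Q\tilde U\big)(x). \tag{3}$$

**Closing an epoch.** For the task $\hat F$, let $d$ be the increment of the option backup of $\hat g$ on $R$. Replace $z$ by a function that is pessimistic on $R$ for $F$ and is at least $\max\{z,\ v+\hat g+d-\xi_\ell\}$. Appendix A.5 explains how to compute it.

**Algorithm 2** Insert($x$) at level $\ell\ge1$

```
R ← R ∪ {x};  insert x into the value planner
loop
    if |S| = Γ^(ℓ−1) then
        close the epoch and open a new one
    else if some state y is due then
        insert y into the value planner and the toll planner
    else
        return
end loop
```

### 4.1 Analysis

**Theorem 3.** *(Incremental Planning) Let $F$, $M$ and $\lambda$ be as in Theorem 2, and let $0\le\ell\le D$. Under any sequence of legal insertions, the estimate of a level-$\ell$ planner never decreases. After each insertion it is pessimistic on $R$ and satisfies*

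$$\varphi(g_R)\le4^\ell\varphi(z). \tag{4}$$

*If $R$ is the final region, the total expected time is at most*

$$\Gamma\,(2^D\lambda)^{O(\ell+1)}\big(\Gamma^\ell+\|g_R\|_1\big). \tag{5}$$

Inequality (4) gives relative accuracy for small values and additive accuracy for large ones. Both are needed, since the test (3) compares very small numbers, while closing an epoch requires a nearby starting point. In (5), the overhead $\Gamma$ is paid only once, however many levels there are.

## 5. Discussion

Let $N$ be the number of state-action pairs, and let $\tilde O$ hide powers of $\Lambda$. VI takes time $\tilde O(mH)$. Variance reduction gives $\tilde O(m+NH^2)$ and $\tilde O(m+\sqrt{mN}H)$ (Jin, Karmarkar, Sidford, & Wang, 2024, 2025). Interior point methods give $\tilde O(|X|N+|X|^{2.5})$ (van den Brand et al., 2021). The work of Graur, Sidford, and Tu (2026) lists these, together with solvers based on fast matrix multiplication, as the state of the art.

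None of these bounds is both almost linear in $m$ and sublinear in $H$. For a sparse model with $n$ states and $H=n$, they are all at least $n^2$, while Corollary 1 gives $n^{3/2+o(1)}$. They can remain preferable for dense models or extremely long horizons.

Square-root acceleration was known for policy evaluation under reversibility (Goyal & Grand-Clément, 2023) or other spectral conditions (Akian, Gaubert, Qu, & Saadi, 2022). For general MDPs, methods that only form linear combinations of Bellman sweeps need $\Omega(H)$ sweeps (Goyal & Grand-Clément, 2023; Lee & Ryu, 2023). Our algorithm lies outside that class because it solves linear systems on adaptively chosen regions.

Several ingredients have earlier sources.

- The combination of pessimism with local options comes from Mann et al. (2015). Options on regions appear in Hauskrecht et al. (1998), and options built during planning in Silver and Ciosek (2012).
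- An option backup is a step of soft policy iteration, which is a Newton method (Puterman & Brumelle, 1979; Geist, Scherrer, & Pietquin, 2019). Algorithm 1 is a predictor-corrector scheme.
- Concentrating work where values change underlies prioritized sweeping (Moore & Atkeson, 1993), which McMahan and Gordon (2005) combined with linear algebra.
- The tolls were suggested by local PageRank thresholds (Andersen, Chung, & Lang, 2006) and the divisible sandpile (Levine & Peres, 2009).
- Rebuilding at geometric sizes is standard (Bentley & Saxe, 1980). Our exponential comparisons are related to the work of Khasminskii (1959) and Todorov (2006).

To our knowledge, the admission rule (3) and the accounting in Theorem 3 are new.

The results have limits. They require an explicit finite model, and do not cover simulators or function approximation. The subpolynomial factor is large, and we make no claim about practical speed. We also do not prove that the exponent $1/2$ is optimal. Whether every MDP can be solved in time $m^{1+o(1)}\Lambda^{O(1)}$ is left open.

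## Appendix A. Proof of Theorem 3 and Supporting Lemmas

The argument has five parts.

1. Appendix A.1 proves three inequalities about arbitrary tasks.
2. Appendix A.2 bounds accumulated tolls.
3. Appendix A.3 shows that the estimate is accurate when no state is due.
4. Appendix A.4 shows that every admitted state contributes to an increase in value.
5. Appendix A.5 adds up the costs.

### A.1 Three Inequalities

**Lemma 1.** *Let $g$ be pessimistic on $R$, with increment $d$ and $\|g_R-g\|_\infty\le E$. Then*

$$\|g_R-g-d\|_\infty\le E-1+e^{-E}.$$

*For $\delta\le1/10$, one use of Fact 1 produces a function $g'\ge\max\{g,\ g+d-\delta\}$ that is pessimistic on $R$. After $O(1+E+\log(1/\delta))$ such steps, the error is at most $3\delta$.*

*Proof.* Replacing $F$ by $F^g$, we may assume $g=0$. On $R$, Jensen's inequality gives $e^{g_R-b}\le1+P\varphi(g_R)$. Hence

$$(I-P)\varphi(g_R)\le e^{g_R}(1-e^{-b})\le e^Eb ,$$

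so $d\ge e^{-E}\varphi(g_R)$. The function $t-e^{-E}\varphi(t)$ increases on $[0,E]$, which proves the first claim.

For the second, compute $w$ supported on $R$ and within $\delta/(3h)$ of $g+d$. Put $w'=w-\frac{2\delta}3\mathbf 1_R$. Contraction gives, on $R$,

$$Fw'\ge g+d-\Big(1-\frac1h\Big)\Big(\frac{2\delta}3+\frac\delta{3h}\Big)\ge w' .$$

Take $g'=\max\{g,w'\}$. A step reduces an error bound $E\ge1$ by at least $1/2$, and replaces a bound $E\le1$ by $E/2+\delta$. □

The next two lemmas compare the nonlinear problem with the fixed kernel $P$, however much the policy changes.

**Lemma 2.** *Let $g$ be pessimistic on $R$, with increment $d$ and residual $\rho=Fg-g$. Let $0\le Q\le P$ entrywise. Suppose that $Y$ vanishes outside $R$, that $0\le Y\le\log2$, and that $(I-Q)Y\le\rho$ on $R$. Then $Y\le g+4d$.*

*Proof.* Let $f=\log(1+4d)$ and $\Phi=g+f$. By Jensen's inequality and (1), on $R$,

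$$
\begin{aligned}
Q\Phi\le P\Phi\le F\Phi&=Fg+\log\sum_a\pi^g(a|\cdot)e^{P_af}\\
&\le g+\rho+\log(1+4d-4\rho)\ \le\ \Phi+\rho-\frac{4\rho}{1+4d}.
\end{aligned}
$$

Suppose that $Y-\Phi$ has a positive maximum, attained at $x$. Then $x\in R$ and $\Phi(x)<\log2$, so $1+4d(x)<2$. Thus $(I-Q)\Phi(x)\ge\rho(x)\ge(I-Q)Y(x)$, which gives $(Y-\Phi)(x)\le Q(Y-\Phi)(x)$. This is impossible, since the row sums of $Q$ are less than one. Therefore $Y\le\Phi\le g+4d$. □

**Lemma 3.** *Let $g,Y\ge0$, let $\alpha\ge1$, and put $s=\log\big(\alpha e^g-(\alpha-1)e^{-Y}\big)$.*

*(a) $\varphi(Fs)\le\alpha\varphi(Fg)+(\alpha-1)(PY-b)$.*

*(b) If $\varphi(g')\le\alpha\varphi(g)$, then $Fg'\le\alpha Fg$.*

*(c) Let $\alpha=4$ and $\rho=Fg-g$. Suppose that $b+Y-PY\ge10\rho\ge0$ on $R$, and that $g,Y\le1$ at every state of $R$ where $\rho>0$. Then $g_R\le s$.*

*Proof.* The function $(p,q)\mapsto p+\log(\alpha-(\alpha-1)e^{-p-q})$ is concave on the nonnegative quadrant and vanishes at the origin. Therefore $e^{P_as}\le\alpha e^{P_ag}-(\alpha-1)e^{-P_aY}$. Averaging over $\pi$ and applying Jensen's inequality to the last term gives

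$$e^{Fs}\le\alpha e^{Fg}-(\alpha-1)e^{b-PY}. \tag{6}$$

Part (a) follows from $e^t\ge1+t$.

For (b), take $Y=0$. Then $g'\le s$, so $\varphi(Fg')\le\alpha\varphi(Fg)\le\varphi(\alpha Fg)$.

For (c), inequality (6) gives $Fs\le s$ wherever

$$4e^g\varphi(\rho)\le3e^{-Y}\varphi(b+Y-PY).$$

On $R$ this is clear if $\rho=0$. Otherwise it follows from $\varphi(10\rho)\ge10\varphi(\rho)$ and $4e<30/e$. Since $s\ge0$, we conclude that $g_R\le s$. □

### A.2 Bounding the Tolls

We prove Theorem 3 by induction on $\ell$. The case $\ell=0$ is immediate. Fix $\ell\ge1$, drop the subscript $\ell$ from $\theta,\eta,\zeta$, and put $\kappa=4^{\ell-1}$.

Consider an epoch that starts with $v\ge\zeta/2$ on $R_0$, so that $u\ge\zeta/4$ there. The first epoch has $R_0=\emptyset$, and Appendix A.3 shows that the condition persists. Throughout an epoch, $R\setminus R_0\subseteq S$.

For $Z\subseteq R_0$, let $\bar U_Z$ solve $\bar U_Z=c\mathbf 1_Z+Q\bar U_Z$ on $R_0$ and vanish elsewhere.

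**Lemma 4.**

*(a) $Qu\le u$. If $0\le Y\le u$, then $\hat PY-\hat b\le QY$ at every state.*

*(b) $\zeta/(8nhL)\le c\le1$ on $R_0$.*

*(c) $\bar U_Z\le u$, and $\sum_{x\in R_0}\bar U_Z(x)/u(x)\ge|Z|/(2L)$.*

*Proof.* By concavity and the definition of $\pi^v$,

$$\hat Pu\le1-\sum_a\pi^v(a|\cdot)e^{-P_av}=1-e^{b-Fv}\le1-e^{-v-\hat b}\le u+\hat b .$$

This gives $Qu\le u$. On $R_0$ we have $(\hat P-Q)Y=\frac{\hat b}{u+\hat b}\hat PY\le\hat b$. Outside $R_0$ we have $u=0$, so $\hat PY\le\hat b$. This proves (a).

Equation (2) gives $1\le\mu\le4nh/\zeta$, which implies (b).

For (c), restrict everything to $R_0$. By (2), the sum equals $\sum_{x\in Z}\mu(x)c(x)\ge|Z|/(2L)$. For the upper bound, let

$$B=\operatorname{diag}(\mu)\,(I-Q)\operatorname{diag}(u).$$

Its off-diagonal entries are nonpositive. Also $B\mathbf 1\ge0$ by (a), and $\mathbf 1^\top B=\mathbf 1^\top$ by (2). Hence $e^{-tB}$ is nonnegative, with row sums at most $1$ and column sums $e^{-t}$. It follows that

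$$\frac{(I-Q)^{-1}(1/\mu)}{u}=B^{-1}\mathbf 1=\int_0^\infty e^{-tB}\mathbf 1\,dt\le\int_0^\infty\min\{1,ne^{-t}\}\,dt=L .$$

Since $c\le1/(L\mu)$, we obtain $\bar U_Z\le u$. □

In particular, $U\le\bar U_{R_0}\le u\le1$. The solution of $\hat F$ on $X$ is $g_X-v$. Both child tasks therefore have solutions bounded by $M$.

### A.3 Bounding the Error of the Estimate

We first check that insertions into the children are legal. There is always room, because a full epoch is closed at once. At a due state, both $\hat F\tilde g$ and $c+Q\tilde U$ are at least $\theta c\ge\zeta_{\ell-1}$. At a state $x$ newly inserted into $R$, we have $\hat F\tilde g(x)=Fz(x)\ge\zeta\ge\zeta_{\ell-1}$.

The last inequality also shows that $\hat g(x)\ge\zeta$ after the insertion. Since $\xi_\ell\le\zeta/2$, the next epoch again starts with $v\ge\zeta/2$ on its region.

The induction hypothesis now applies to both children. So $z=v+\tilde g$ is pessimistic on $R$ and never decreases. By (4), convexity of $\varphi$ and Lemma 3(b),

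$$\tilde U\le U\le\kappa\tilde U,\qquad \hat F\tilde g\le\hat F\hat g\le\kappa\hat F\tilde g. \tag{7}$$

**Lemma 5.** *If no state is due, then (4) holds.*

*Proof.* Let $\rho=\hat F\hat g-\hat g$ and $Y=\bar U_{R_0}-U$, so that $0\le Y\le u$. On $S$, both $\rho$ and $(I-Q)Y$ vanish. On $R\setminus S=R_0\setminus S$ we have $\hat g=0$, and the failure of (3) together with (7) gives

$$10\rho\le10\kappa\theta\,(c+Q\tilde U)\le c+QU=(I-Q)Y .$$

By Lemma 4(a), $\hat b+Y-\hat PY\ge10\rho$ on all of $R$. Lemma 3(c), applied to $\hat F$, yields

$$e^{g_R-v}\le4e^{\hat g}-3e^{-Y}\le4e^{\hat g}-3(1-u)=4e^{\hat g}-3e^{-v}.$$

Consequently,

$$\varphi(g_R)\le4\varphi(v+\hat g)=4\big(\varphi(v)+e^v\varphi(\hat g)\big)\le4\kappa\,\varphi(v+\tilde g).\qquad\square$$

### A.4 Bounding the Progress of an Epoch

Let $\chi(t)=\min\{1,\max\{0,2-2t\}\}$. The next lemma says that admitted states can pay a fixed fraction of their tolls, provided that tolls are waived where the improvement is already large.

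**Lemma 6.** *At every point of an epoch, there is a function $W\ge0$ that vanishes outside $S$ and satisfies*

$$\hat FW-W=\eta\,c\,\chi(W)\quad\text{on }S. \tag{8}$$

*Proof.* It suffices to find such a $W$ with "$\ge$" in (8). Indeed, the map $W\mapsto\mathbf 1_S(\hat FW-\eta c\chi(W))$ is monotone and continuous. Its iterates from such a function increase and are pessimistic on $S$. They are thus bounded by $\hat g$, and converge to a solution of (8).

We use induction on the insertions, starting from $W=0$ and $S=\emptyset$. Suppose that $W$ satisfies (8) and that $x$ is about to join $S$. Since $W(x)=0$, we only need $\hat FW(x)\ge\eta c(x)$. This is immediate if $x\notin R_0$, so assume that $x$ is due.

Put $Y=10\eta U\le u$ and $s=\log(4e^W-3e^{-Y})$. On $S$, Lemma 4(a) gives

$$\hat b+Y-\hat PY\ge(I-Q)Y=10\eta c\ge10(\hat FW-W).$$

The residual in (8) is positive only where $W<1$. Hence Lemma 3(c) gives $\hat g\le s$. By Lemmas 3(a) and 4(a),

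$$\hat F\hat g(x)\le\varphi(\hat Fs(x))\le4\varphi(\hat FW(x))+30\eta\,QU(x).$$

On the other hand, (3) and (7) give

$$\hat F\hat g(x)\ge\frac\theta\kappa\,(c+QU)(x)=30\eta\,(c+QU)(x).$$

So $\varphi(\hat FW(x))\ge7\eta c(x)\ge\varphi(\eta c(x))$, where the last step uses $\eta c\le1$. □

**Lemma 7.** *Let $v'$ be the estimate after an epoch is closed. Then*

$$\sum_{x\in R_0}\log\frac{\varphi(v'(x))}{\varphi(v(x))}\ \ge\ \frac{\eta\,|S_0|}{256L}.$$

*Proof.* Since $v'\ge v$, we may assume $S_0\ne\emptyset$. Take $W$ from Lemma 6 and let $Z=\{x\in S_0:W(x)\le1/2\}$. Let $U_Z$ solve $U_Z=c\mathbf 1_Z+QU_Z$ on $S_0$ and vanish elsewhere. We apply Lemma 2 to $\hat F$ twice.

First use the region $S$, the function $W$, and $Y=\eta U_Z$. The hypothesis holds by (8). The option backup of $W$ on $S$ is at most $\hat g$, so

$$\eta U_Z\le4\hat g. \tag{9}$$

Next use the region $R$, the function $\hat g$, and $Y=\frac\eta4(\bar U_Z-U_Z)$. On $S$ we have $(I-Q)Y=0$. On $R\setminus S$, inequality (9) gives

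$$(I-Q)Y=\tfrac\eta4QU_Z\le\hat P\hat g\le\hat F\hat g-\hat g .$$

Hence $Y\le\hat g+4d$. Combining this with (9), the improvement $\Delta=\hat g+d$ satisfies

$$\Delta\ge\tfrac\eta{16}\bar U_Z .$$

In addition, $\Delta\ge W>1/2$ on $S_0\setminus Z$. By Lemma 4(c),

$$\sum_{x\in R_0}\frac12\min\Big\{1,\frac{\Delta(x)}{u(x)}\Big\}\ge\max\Big\{\frac{\eta|Z|}{64L},\ \frac{|S_0\setminus Z|}4\Big\}\ge\frac{\eta|S_0|}{128L}.$$

Finally,

$$\log\frac{\varphi(v')}{\varphi(v)}=\log\Big(1+\frac{\varphi(v'-v)}u\Big)\ge\frac12\min\Big\{1,\frac{v'-v}u\Big\}.$$

We have $v'-v\ge\Delta-\xi_\ell$. The resulting loss in the sum is at most $2n\xi_\ell/\zeta=\eta/(256L)$. □

### A.5 Proof of Theorem 3

*Proof.* It remains to bound the time. Write $\Pi$ for any factor of the form $(2^D\lambda)^{O(1)}$. The quantities $L$, $1/\eta$, $\log(1/\zeta)$ and $\log(1/\xi_\ell)$ are all at most $\Pi$. We charge each linear solve its expected cost, so that the following counts hold on every execution.

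*Number of epochs.* When a state first belongs to $R_0$, we have $\log\varphi(v(x))\ge\log(\zeta/2)$. This quantity never decreases and never exceeds $g_R(x)$, where $R$ is the final region. Summing Lemma 7 over the closed epochs gives

$$\sum|S_0|\le\frac{256L}\eta\Big(\|g_R\|_1+\Gamma^\ell\log\frac2\zeta\Big).$$

Also $\sum|S\setminus R_0|\le\Gamma^\ell$, since each state is inserted into $R$ once. Every closed epoch has $|S|=\Gamma^{\ell-1}$. The number of epochs is therefore at most

$$\Pi\,\big(\Gamma^\ell+\|g_R\|_1\big)/\Gamma^{\ell-1}. \tag{10}$$

In particular, Algorithm 2 terminates.

*Opening and closing.* Functions are stored as dictionaries. The coefficients of a child's task at a state are computed on demand from those of its ancestors, in time $\Pi$. Opening an epoch takes one scan of $R_0$ and one solve of (2). Constant additive accuracy suffices for this solve, since $\mu\ge1$.

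To close an epoch, note that $\|\hat g-\tilde g\|_\infty\le\log\kappa$ by (4). Lemma 1 gives a pessimistic $g'\ge\tilde g$ within $\delta$ of $\hat g$, using $O(D+\log(1/\delta))$ solves. The residuals at $g'$ and $\hat g$ differ by at most $2\delta$. The rows of their mean kernels differ by $O(\delta)$ in $L_1$. Since $\|d\|_\infty\le M$, their increments on $R$ differ by $O(\delta hM)$.

Take $\delta$ to be a small constant multiple of $\xi_\ell/(hM)$. One further step of Lemma 1, now on $R$, gives the required estimate after adding $v$. Opening and closing thus cost $\Pi\,\Gamma^\ell$ per epoch.

*The children.* Suppose that a level-$(\ell-1)$ planner costs at most $C_{\ell-1}$ times the sum of $\Gamma^{\ell-1}$ and the $L_1$ norm of its final solution. When a child changes an entry, we repeat test (3) at no more than two predecessors. This multiplies the child's cost by at most $\Pi$. Because $U\le1$, the children together cost at most

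$$\Pi\,C_{\ell-1}\big(\Gamma^{\ell-1}+\|\hat g\|_1\big)$$

in one epoch. Closing raises the base estimate by at least $\hat g-\xi_\ell$, and in the last epoch $v+\hat g\le g_R$. So the norms $\|\hat g\|_1$ sum to at most $\|g_R\|_1$ plus the number of epochs.

Combining these costs with (10) gives $C_\ell\le\Pi\,(\Gamma+C_{\ell-1})$, with $C_0\le\Pi$. This proves (5). □

## Appendix B. Proofs of Theorems 1 and 2

### B.1 Proof of Theorem 2

*Proof.* Run a level-$D$ planner, which has room for all $n$ states. While some $x\notin R$ has $Fz(x)\ge\zeta_D$, insert it. Such states are found by one initial scan, and then by testing the predecessors of changed entries.

At the end, (4) and Lemma 3(b) give $Fg_R\le4^D\zeta_D=1/h$ outside $R$. Hence, at every state,

$$F(g_R+1)\le Fg_R+1-1/h\le g_R+1 .$$

It follows that $g_X\le g_R+1\le z+1+D\log4$. By Lemma 1, another $O(D+\log(1/\xi))$ option backups on $X$ achieve error $\xi$. The time bound follows from (5), using $\Gamma^D\le2^Dn$ and $g_R\le g_X$. □

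### B.2 Reduction to a Normalized Model

If $\gamma<1/2$, VI already meets the bound of Theorem 1. Otherwise let $q=\lceil\log_2m\rceil+1$, and replace each timestep by three stages. Each stage uses trees of degree at most two, padded to depth exactly $q$.

1. From $x$, a tree of choices leads to a node for each pair $(x,a)$. This node pays $r(x,a)$, and all other nodes pay zero.
2. From $(x,a)$, a tree of random branchings leads to a node $(x,a,y)$ with the original probability of moving to $y$.
3. A deterministic tree merges the nodes $(\cdot,\cdot,y)$ into $y$.

Use the discount factor $\gamma^{1/(3q)}$. The resulting model is normalized, with $n=O(mq)$ and $h=3qH$. Its optimal value at an original state is $\gamma^{1/3}V^*$. Every original decision becomes at most $q$ binary decisions. Allowing for a start inside a tree, $\Theta=q(1+H_{\rm dec})$ is therefore a decision horizon.

### B.3 Proof of Theorem 1

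*Proof.* We work in the normalized model. The variational formula for the logarithm of a mean of exponentials gives

$$\mathcal T_\tau V(x)=\max_p\Big\{\sum_ap(a)\big(r(x,a)+P_aV(x)\big)-\tau\,\mathrm{KL}(p\,\|\,\text{uniform})\Big\}.$$

So $\mathcal T_\tau V$ is jointly convex in $(\tau,V)$ and nonincreasing in $\tau$. Moreover, $V_\tau$ is the optimal value when this penalty is paid at each step. The divergence is zero at one-action states and at most $\log2$ elsewhere. Hence

$$0\le V_{\tau'}-V_\tau\le(\tau-\tau')\,\Theta\qquad\text{for }0\le\tau'\le\tau, \tag{11}$$

where $V_0$ is the unregularized optimal value.

Consider one pass of the outer loop of Algorithm 1. Let $\tau_k=\tau(1-k/(2K))$ and $J_k=V_{\tau_k}$, with $J_{-1}=J_0$. Define the exact predictions $p_k=2J_{k-1}-J_{k-2}$.

These are pessimistic. For $k=1$, monotonicity in the temperature gives $p_1\le\mathcal T_{\tau_1}p_1$. For $k\ge2$, the point $(\tau_{k-1},J_{k-1})$ is the midpoint of $(\tau_{k-2},J_{k-2})$ and $(\tau_k,p_k)$. Convexity gives

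$$2J_{k-1}\le J_{k-2}+\mathcal T_{\tau_k}p_k,$$

which is $p_k\le\mathcal T_{\tau_k}p_k$. The errors $J_k-p_k$ are thus nonnegative. They telescope, so by (11), at every state,

$$\sum_{k=1}^K\frac{J_k-p_k}{\tau_k}\le\frac2\tau\,(J_K-J_{K-1})\le\frac\Theta K. \tag{12}$$

The computed extrapolation is within $3\xi$ of $p_k$, so it violates pessimism by at most $6\xi$. Subtracting $6h\xi$ restores pessimism. Altogether the prediction error grows by at most $9h\xi\le\tau_k$.

We implement each call to Repair by Theorem 2, using the task of Section 2.1, the bound $M=1+\Theta$, and accuracy $\xi/\tau_k$. By (12), the solutions of the $K$ tasks have total $L_1$ norm at most $n(K+\Theta/K)$. The initial call is also valid, since $0\le\mathcal T_h0$ and $V_h\le h$.

Set $\tau_{\min}=\varepsilon/(8\Theta H)$. Then $\lambda=O(\Lambda)$ in every call, and there are $O(\Lambda)$ passes. The total expected time is

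$$n^{1+1/D}(2^D\Lambda)^{O(D)}\,(K+\Theta/K)=m^{1+1/D}\sqrt{H_{\rm dec}}\,(2^D\Lambda)^{O(D)} .$$

By (11), the output is within $\varepsilon/(4H)$ of $V_0$. Dividing by $\gamma^{1/3}$ gives a function within $\varepsilon/(2H)$ of $V^*$ on the original states. A greedy policy loses at most $2H$ times this error (Puterman, 1994), so it is $\varepsilon$-optimal. □

### B.4 Proof of Corollary 2

*Proof.* Form an MDP with a state $x$ for choosing an option at $x$, and a one-action state $(x,o)$ for continuing option $o$ at $x$. Each transition performs one primitive step and then applies the option's termination rule. This MDP has $O(m|\mathcal O|)$ transitions, and its stationary policies are the option policies. Decisions are at least $d_{\min}$ timesteps apart. We may therefore apply Theorem 1 with $H_{\rm dec}=1/(1-\gamma^{d_{\min}})\le1+H/d_{\min}$. □
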